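# Shrinkage for a Single Contrast of Group Means

Claude

*Autonomous unpublished manuscript*

This paper asks whether least squares can be improved for one linear combination of group means, such as a difference-in-differences. Sampling is i.i.d., and the group probabilities, variances and error densities are all unknown. A known constant $K$ bounds the probabilities and variances from below and the third absolute moments from above. Risk is the exact mean squared error on samples without empty groups. If at most two groups enter the combination, least squares is admissible. If three or more enter, it is admissible for sample sizes $n$ below a multiple of $\sqrt K$ and inadmissible above a multiple of $\sqrt K\log K$. The dominating estimator is explicit and requires neither normality nor homoskedasticity. Its gain is very small, and this is unavoidable: for fixed $K$, the largest gain of any dominating estimator at a normal law in the interior of the model is $e^{-\Theta(n)}$. If the group probabilities are known or the variances are equal, a gain of polynomial order can be attained.

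# 1. Introduction

Regressions on categorical variables are often run to obtain one number, for example a difference-in-differences or a weighted average of stratum effects. The guarantees for shrinkage estimators usually concern a different object, the vector of all group means. Heiler and Mareckova (2019) show that pairwise cross-smoothing (PCS) has smaller asymptotic risk than ordinary least squares (OLS) for that vector when there are at least four groups. Their model has random group sizes, unknown group probabilities and heteroskedastic errors of unspecified form. They then apply PCS to a difference-in-differences, which their risk bound does not cover. This raises the question of whether any estimator dominates OLS for such a scalar in such a model.

The classical results suggest that none does. With normal errors and fixed group sizes, a linear combination of sample means is admissible (Blyth, 1951; Cohen, 1965). The improvements of Stein (1956) and James and Stein (1961), their asymptotic versions (Hansen, 2016) and their non-normal versions (Fathi et al., 2022) all use a loss with at least three dimensions. In finite populations and on finite sample spaces, even the vector phenomenon disappears (Joshi, 1979; Gutmann, 1982).

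Random regressors can change the answer, and the closest earlier work is the ancillarity paradox of Brown (1990). He shows that the OLS intercept is inadmissible in a homoskedastic normal regression on two or more normal regressors with known mean. Spiess (2017) improves on a treatment coefficient when there are at least three normal controls whose distribution does not depend on the treatment. Both results rest on knowledge of the regressor distribution and on homoskedastic normal errors. Andrews and Mikusheva (2026) show that two-stage least squares is inadmissible with three or more instruments, by stabilizing it when the observed first stage is weak. To my knowledge, no earlier result settles the scalar problem when group probabilities, variances and error shapes are unknown together.

This paper gives three results for that case, under bounds on the nuisance quantities that are indexed by one constant $K$.

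1. OLS is inadmissible for every combination of three or more group means once $n$ exceeds a multiple of $\sqrt K\log K$.
2. The threshold is sharp up to the logarithm. OLS is admissible if $n\le\sqrt{K/J}/8$, where $J$ is the number of groups. For combinations of one or two means it is admissible at every sample size.
3. For three or more means and fixed $K$, the best gain that a dominating estimator can achieve at an interior normal law is $e^{-\Theta(n)}$. Known probabilities or equal variances each suffice to raise it to polynomial order.

The construction uses signed weights on the observed group sizes to imitate a design in which one group is empty. Extrapolation to unobserved cells goes back to Good and Toulmin (1956), and the use of Chebyshev polynomials for it is borrowed from Wu and Yang (2019). The impossibility results extend the method of Blyth (1951) and Brown (1971). Their main step uses skewed errors to show that a dominating estimator can make almost no use of estimated variances.

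Section 2 sets up the problem and Section 3 constructs the estimator. Section 4 treats admissibility and Section 5 the size of the gain. Section 6 discusses applications and Section 7 concludes. All proofs are in the Appendix.

# 2. Estimation of a Single Contrast

## 2.1. The Model

The observations $(Y_i,D_i)$, $i=1,\dots,n$, are i.i.d. The vector $D_i$ equals the unit vector $\mathbf e_j\in\mathbb R^J$ with probability $p_j$, where $n\ge J\ge2$, and

$$Y_i=D_i'\mu+\varepsilon_i,\qquad E[\varepsilon_i\mid D_i]=0,\qquad E[\varepsilon_i^2\mid D_i=\mathbf e_j]=\sigma_j^2. \tag{2.1}$$

**Definition 1** *For $K>J$, the class $\mathcal F_K$ consists of all data generating processes (2.1) with $\mu\in\mathbb R^J$, with a Lebesgue density for the errors in each group, and with*

$$p_j\ge 1/K,\qquad \sigma_j^2\ge1/K,\qquad E[|\varepsilon_i|^3\mid D_i=\mathbf e_j]\le K^{3/2}\qquad\text{for all }j. \tag{2.2}$$

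It follows that $\sigma_j^2\le K$. The error laws may be skewed and may differ across groups. Estimators may depend on $K$. Densities are needed only in the admissibility statements, to disregard modifications on null sets.

The target is $\theta=c'\mu$ for a known $c\neq0$. It is called a contrast whether or not the $c_j$ sum to zero. Label the groups so that $c_1,\dots,c_r$ are the nonzero coefficients. Let $N=(N_1,\dots,N_J)$ be the group sizes and $\mathcal N$ the set of size vectors without a zero entry. Write $q_N(p)=\binom nN\prod_jp_j^{N_j}$ for the multinomial probabilities.

On $\mathcal N$, the OLS estimator is $\hat\theta=c'\hat\mu$, where $\hat\mu$ collects the group averages. The risk of an estimator $\tilde\theta$ is

$$\rho(\tilde\theta,F)=E_F\big[(\tilde\theta-\theta)^2\,1\{N\in\mathcal N\}\big].$$

The estimators constructed below change OLS only on $\mathcal N$. Their gains therefore carry over to the unconditional mean squared error under any square-integrable convention for empty groups.

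An estimator *weakly dominates* OLS if $\rho(\tilde\theta,F)\le\rho(\hat\theta,F)$ for all $F\in\mathcal F_K$. OLS is *admissible* if this forces equality throughout $\mathcal F_K$.

## 2.2. The Risk Difference

For $g=\tilde\theta-\hat\theta$ and $N\in\mathcal N$, put

$$\gamma_N=E[g\mid N],\qquad e_N=E[g^2\mid N],\qquad d_N=-E[g(\hat\theta-\theta)\mid N].$$

These quantities do not depend on $p$, and

$$\rho(\tilde\theta,F)-\rho(\hat\theta,F)=\sum_{N\in\mathcal N}q_N(p)\,(e_N-2d_N). \tag{2.3}$$

With $\bar v=K|c|^2$, the Cauchy–Schwarz inequality gives $d_N^2\le\bar v e_N$. Hence $e_N-2d_N\ge-\bar v$, and weak dominance implies

$$\sum_Nq_N(p)\,e_N\le4\bar v\qquad\text{throughout }\mathcal F_K. \tag{2.4}$$

Below, $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

# 3. A Dominating Estimator

Let $r\ge3$ throughout this section, and consider estimators of the form

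$$\tilde\theta=\hat\theta+\frac{\tau}{\lambda}\,G_N\Big(\frac{(\hat\mu_1,\hat\mu_2,\hat\mu_3)}{\lambda}\Big). \tag{3.1}$$

A large $\lambda$ reduces dominance to a differential inequality, an idea due to Stein (1956) and developed by Brown (1979).

**Lemma 3.1** *Let $0<b\le1\le B$, and let $G_N\in C^2(\mathbb R^3)$ satisfy $|\nabla^kG_N(x)|\le B\langle x\rangle^{-1-k}$ for $k=0,1,2$. Suppose that for all $F$ in a subclass of $\mathcal F_K$ and all $x$,*

$$\sum_Nq_N(p)\sum_{j=1}^3\frac{c_j\sigma_j^2}{N_j}\,\partial_jG_N(x)\le-b\langle x\rangle^{-2}. \tag{3.2}$$

*There is a constant $C_0=C_0(c,K)\geq 1$ such that the choice $\lambda=2C_0B/b$, $\tau=b/(2C_0B^2)$ gives, on that subclass,*

$$\rho(\hat\theta,F)-\rho(\tilde\theta,F)\ge(2C_0)^{-3}(b/B)^4\langle\mu\rangle^{-2}.$$

Each design $N$ contributes one directional derivative to (3.2). Its direction is unknown because of the variances, and its weight is unknown because of $p$. The next lemma handles unknown weights of any bounded ratio, provided that two of the directions are coordinate axes.

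**Lemma 3.2** *For every $M\ge1$ there is a smooth $h:\mathbb R^3\to\mathbb R^3$ such that*

$$\omega_1\partial_1h_1+\omega_2\partial_2h_2+(\xi_1\partial_1+\xi_2\partial_2+\omega_3\partial_3)h_3\le-\langle x\rangle^{-2} \tag{3.3}$$

*for all $x$, all $\omega_k\in[1/M,M]$ and all $|\xi_k|\le M$. Moreover, $|\nabla^kh|\le CM^{35}\langle x\rangle^{-1-k}$ for $k=0,1,2$, with an absolute constant $C$.*

A design with $N_k=0$ would formally point along the $k$-th axis, whatever the variances. Such a design is not available, but a signed combination of available designs can approximate it. Assume $n\ge J+2$ and set

$$\nu=n-J+3,\qquad m=\Big\lfloor\frac{\nu-3}2\Big\rfloor,\qquad P(x)=\frac{T_m(1+1/K-x)}{T_m(1+1/K)}=1+\sum_{l=1}^ma_lx^l,$$

where $T_m$ is the Chebyshev polynomial of degree $m$. For $R,k\in\{1,2,3\}$, define weights $W_N^{R,k}$ on the designs with $N_4=\dots=N_J=1$ as follows.

- If $k\ne R$, let $i$ be the remaining index in $\{1,2,3\}$. For $N_i=1$ and $N_k=l\le m$, put $W_N^{R,k}=-\binom nN^{-1}a_l\,l\,\big(1-\frac l{\nu-1}\big)$.
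- If $k=R$, put $W_N^{R,R}=\binom nN^{-1}(\nu-2)$ for the design with $N_R=\nu-2$.

All other weights are zero.

**Lemma 3.3** *Let $\min_jp_j\ge1/K$. Write $\Pi=\prod_{j>3}p_j$, $p_*=\max_{j\le3}p_j$ and $A^R_{jk}=\sum_Nq_N(p)W_N^{R,k}/N_j$. For $j\le3$ and $k\ne R$, with $i$ as above,*

$$\big|A_{jk}^R-\Pi\, p_ip_R^{\nu-1}1\{j=k\}\big|\le24n^4e^{-m/\sqrt K}\,\Pi\, p_*^\nu,\qquad A_{jR}^R=\Pi\, p_1p_2p_3\,p_R^{\nu-3}(\nu-2)^{1\{j\ne R\}}.$$

Take $h$ from Lemma 3.2 with $M=nK^3\max_{j,k\le3}|c_j/c_k|$. Obtain $h^R$ by exchanging the labels $3$ and $R$ in both its arguments and its components. Define

$$G_N=\sum_{R=1}^3\sum_{k=1}^3W_N^{R,k}\,h_k^R/c_k. \tag{3.4}$$

**Theorem 3.1** *Let $r\ge3$. There are constants $C_1=C_1(c,J)$ and $C_2=C_2(c,J,K)$ with the following property. If $n\ge C_1\sqrt K\log K$, then the estimator given by (3.1) and (3.4), with suitable $\tau$ and $\lambda$ depending only on $(n,c,J,K)$, satisfies*

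$$\rho(\hat\theta,F)-\rho(\tilde\theta,F)\ge\frac{e^{-C_2n}}{1+|\mu|^2}\qquad\text{for every }F\in\mathcal F_K.$$

This estimator alters OLS only on very unbalanced samples and is not meant for applied use. Section 5 shows that no dominating estimator escapes the exponential order of the gain at interior normal laws.

# 4. Admissibility

Neither condition of Theorem 3.1 can be dropped.

**Theorem 4.1** *OLS is admissible in $\mathcal F_K$ in each of the following cases:*

*(a) $r\le2$;*

*(b) $n\le\sqrt{K/J}/8$.*

*In both cases, every weakly dominating estimator equals OLS almost everywhere on $\{N\in\mathcal N\}$.*

Part (a) is the familiar recurrence argument in dimension at most two. Part (b), together with Theorem 3.1, places the critical sample size at $\sqrt K$ up to a factor $\log K$. It also shows that OLS is admissible in $\bigcup_K\mathcal F_K$ for every $n$, so some bound on the nuisance quantities is necessary for dominance.

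The idea behind (b) is to tie the variances to the probabilities by $\sigma_j^2=p_j$. Under the prior $dp/\prod_jp_j$, the posterior mean of $\sigma_j^2/N_j$ given $N$ is $1/n$ for every design. All directions in (3.2) then average to the same line, and no Stein effect exists on a line. When $K$ is large relative to $n^2$, polynomials of degree $n$ cannot concentrate on the excluded region $\min_jp_j<1/K$.

An estimator could evade this argument by learning the variances from the residuals. The proof rules that out with skewed error laws that interpolate between normal laws of different variances.

# 5. Attainable Risk Gains

Call $F^0\in\mathcal F_K$ an *interior normal law* if its errors are normal in every group and all inequalities in (2.2) are strict. Define

$$\Delta_n(F^0)=\sup\big\{\rho(\hat\theta,F^0)-\rho(\tilde\theta,F^0):\ \tilde\theta\text{ weakly dominates OLS in }\mathcal F_K\big\}.$$

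**Theorem 5.1** *Fix $K$, a contrast with $r\ge3$ and an interior normal law $F^0$. There are $\kappa>0$ and $n_0$, not depending on the mean vector $\mu$ of $F^0$, such that for $n\ge n_0$*

$$\frac{e^{-C_2n}}{1+|\mu|^2}\le\Delta_n(F^0)\le e^{-\kappa n}.$$

*Moreover, every weakly dominating estimator satisfies $E_{F^0}[(\tilde\theta-\hat\theta)^21\{N\in\mathcal N\}]\le e^{-\kappa n}$.*

At such a law, the inadmissibility of OLS is therefore invisible at every order of an expansion in $1/n$. This changes if either the probabilities or the variance ratios are known.

**Proposition 5.1** *Let $r\ge3$ and $n\ge J+1$. Restrict $\mathcal F_K$ either to one known vector $p$ or to $\sigma_1^2=\sigma_2^2=\sigma_3^2$. Then some estimator satisfies*

$$\rho(\hat\theta,F)-\rho(\tilde\theta,F)\ge\frac{n^{-C}}{1+|\mu|^2}$$

*throughout the restricted class, with $C=C(c,J,K)$.*

The case of known $p$ uses the mechanism of Brown (1990). It is included for comparison.

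# 6. Applications

**Difference-in-differences.** Suppose that the four state-by-period groups arise from i.i.d. sampling, and let $c=(1,-1,-1,1)'$. By Theorem 3.1, the usual estimator is inadmissible in $\mathcal F_K$ for all large $n$. By Theorem 4.1(a), a simple difference in means is admissible for all $n$.

**Stratified effects.** An average of treatment-control differences over two or more strata, with fixed nonzero weights, has $r\ge4$. The fully interacted regression estimator is therefore inadmissible in $\mathcal F_K$ for large $n$, even though the assignment probabilities are unknown.

**Smoothed estimates of one effect.** By Theorem 5.1, a rule whose mean squared distance from OLS is of polynomial order at one interior normal law must, for large $n$, be worse than OLS somewhere in $\mathcal F_K$. This covers the PCS difference-in-differences, which departs from OLS at order $n^{-1/2}$ when the means are equal. It also covers every version of that correction damped by a power of $n$.

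# 7. Concluding Remarks

Under the bounds (2.2), random group sizes produce a Stein effect for a single contrast of three or more means, without a parametric model for the errors or knowledge of the group probabilities. The effect sets in at a sample size of about $\sqrt K$, and its best possible size at interior normal laws is exponentially small. The factor $\log K$ in the threshold, the exact exponential rate, and the attainable gain at non-normal laws remain open.

# A. Appendix

Four classical inequalities are used.

- *Markov.* A polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ has derivative bounded by $m^2$ there.
- *Chebyshev.* The same polynomial is bounded by $(2|y|)^m$ at real $y$ with $|y|\ge1$.
- *Bernstein.* A bounded function $f$ on $\mathbb R^r$ with Fourier support in the centered ball of radius $a$ satisfies $\|\partial_kf\|_\infty\le a\|f\|_\infty$.
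- *Brascamp and Lieb (1976, Theorem 5.1).* If a density is a log-concave function times a normal density of variance $s$, its central absolute moments of order at least one are at most those of that normal law.

## A.1. Proof of Lemma 3.1

Let $x=(\mu_1,\mu_2,\mu_3)$, $Z=(\hat\mu_1,\hat\mu_2,\hat\mu_3)-x$, $G^\lambda=\lambda^{-1}G_N(\cdot/\lambda)$ and $\Lambda=(\lambda^2+|x|^2)^{1/2}$, where $\lambda\ge1$. Then $|\nabla^kG^\lambda(y)|\le B(\lambda^2+|y|^2)^{-(1+k)/2}$. For all $z$,

$$|G^\lambda(x+z)|\le\frac{CB(1+|z|)}{\Lambda},\qquad |G^\lambda(x+z)-G^\lambda(x)-z'\nabla G^\lambda(x)|\le\frac{CB|z|^2}{\lambda\Lambda^2}.$$

For $|z|\le\Lambda/2$, these follow from the derivative bounds and Taylor's theorem. For $|z|>\Lambda/2$, they follow from $|G^\lambda|\le B/\lambda$ and $|\nabla G^\lambda(x)|\le B/\Lambda^2$.

Given $N$, the group averages are independent, $Z$ is centered, $E[Z_j^2\mid N]=\sigma_j^2/N_j$ and $E[|Z|^3\mid N]\le CK^{3/2}$. Groups $j>3$ contribute nothing to $d_N$. Thus (2.3) and (3.2) give

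$$\rho(\tilde\theta,F)-\rho(\hat\theta,F)\le\Lambda^{-2}\big(-2\tau b+C_0\tau B/\lambda+C_0\tau^2B^2\big)=-\tau b\Lambda^{-2}.$$

The claim follows from $\Lambda\le\lambda\langle\mu\rangle$. ∎

## A.2. Proof of Lemma 3.2

Fix a smooth $\phi$ with $1_{[-1,1]}\le\phi\le1_{[-2,2]}$. For $L\ge1$, let $\phi_L=L^{-1}\phi(\cdot/L)$ and $\Psi(y)=\int_{-\infty}^y(\phi_L-\phi)$. The function $\Psi$ is supported in $[-2L,2L]$. It and each of its derivatives are bounded uniformly in $L$. Define

$$\psi_1=M\,\Psi\otimes\phi\otimes\phi,\qquad\psi_2=M^3\,\phi_L\otimes\Psi\otimes\phi,\qquad\psi_3=M^5\,\phi_L\otimes\phi_L\otimes\Psi.$$

Then

$$\begin{aligned}\sum_k\omega_k\partial_k\psi_k={}&-M\omega_1\,\phi\otimes\phi\otimes\phi+(M\omega_1-M^3\omega_2)\,\phi_L\otimes\phi\otimes\phi\\&+(M^3\omega_2-M^5\omega_3)\,\phi_L\otimes\phi_L\otimes\phi+M^5\omega_3\,\phi_L\otimes\phi_L\otimes\phi_L.\end{aligned}$$

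The two middle terms are nonpositive. Also $|\xi_j\partial_j\psi_3|\le CM^6L^{-3}$ for $j=1,2$. Let $\mathcal L$ be the operator in (3.3) and $I_a$ the indicator of $[-a,a]^3$. For an absolute constant $C'\ge1$,

$$\mathcal L\psi\le-I_1+C'M^6L^{-3}I_{2L}.$$

Take $L=8C'M^6$ and $a=2L$, so that $\mathcal L\psi\le-I_1+\frac12a^{-2}I_a$. Set

$$h(x)=2a^2\sum_{i\ge0}a^{-i}\psi(a^{-i}x).$$

The series and its derivatives converge uniformly. The positive part at each scale is at most half the negative part at the next, so

$$\mathcal Lh\le-a^2\sum_{i\ge0}a^{-2i}I_{a^i}.$$

The smallest $i$ with $I_{a^i}(x)=1$ satisfies $a^i\le a\langle x\rangle$, which proves (3.3).

Only terms with $a^{i+1}\ge\langle x\rangle/2$ contribute at $x$. Summing the geometric series gives $|\nabla^kh|\le Ca^2M^5(a/\langle x\rangle)^{1+k}\le CM^{35}\langle x\rangle^{-1-k}$ for $k\le2$. ∎

## A.3. Proof of Lemma 3.3

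The formula for $A_{jR}^R$ is immediate. Let $k\ne R$ and $x=p_k/p_R\ge1/K$, and write $P_1=xP'$ and $P_2=xP_1'$. Since $N_R=\nu-1-l$, summation over $l$ gives

$$(A_{kk}^R,\ A_{ik}^R,\ A_{Rk}^R)=\Pi\, p_ip_R^{\nu-1}\Big(1-P+\frac{P_1}{\nu-1},\ \ -P_1+\frac{P_2}{\nu-1},\ \ -\frac{P_1}{\nu-1}\Big).$$

Put $\eta=1/T_m(1+1/K)$. As $K\ge3$,

$$\eta\le2\big(1+\sqrt{2/K}\big)^{-m}\le2e^{-m/\sqrt K}.$$

By Markov's inequality, $|P|$, $|P'|$ and $|P''|$ are at most $m^4\eta$ on $[1/K,2]$. By Chebyshev's inequality, they are at most $m^4\eta(2x)^m\le m^4\eta x^{2m}$ for $x>2$. Since $2m+2\le\nu-1$,

$$\max(|P|,|P_1|,|P_2|)\le6m^4\eta\max(1,x)^{\nu-1}.$$

The claim follows from $p_ip_R^{\nu-1}\max(1,x)^{\nu-1}\le p_*^\nu$. ∎

## A.4. Proof of Theorem 3.1

For the functions (3.4), the left side of (3.2) equals

$$\sum_{R,j,k}\frac{c_j\sigma_j^2}{c_k}A_{jk}^R\,\partial_jh_k^R.$$

Insert the leading terms from Lemma 3.3. For each $R$ they give $\Pi p_R^\nu$ times an operator of the form (3.3), with $R$ in place of the third coordinate. Its diagonal coefficients are $\sigma_k^2p_i/p_R$ and $\sigma_R^2p_1p_2p_3/p_R^3$, which lie in $[K^{-3},K^3]$. Its other coefficients are at most $M$ in absolute value.

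Lemma 3.2 and the error bound in Lemma 3.3 therefore bound the sum by

$$-\Pi\, p_*^\nu\langle x\rangle^{-2}\big(1-Cn^4M^{36}e^{-m/\sqrt K}\big).$$

For $n\ge2J+2$ one has $m\ge n/4$. With $y=n/\sqrt K$, the subtracted term is at most $C(c)K^{128}y^{40}e^{-y/4}$. This is below $1/2$ when $y\ge C_1\log K$ and $C_1$ is large. Hence (3.2) holds with $b=K^{-n}/2$.

Cauchy's estimate on the unit circle gives $|a_l|\le e^{Cm}$, so one can take $B\le e^{Cn}$ with $C=C(c,J,K)$. Lemma 3.1 completes the proof. ∎

## A.5. Auxiliary Results for Theorems 4.1 and 5.1

### A.5.1. A Norm on Functions of the Design

Fix $p^0$ in the interior of the probability simplex. Let either $w\equiv1$ or

$$w(p)=\big(1-|p-p^0|^2/6\big)^{n-J}. \tag{A.1}$$

For a vector $G=(G_N)_{N\in\mathcal N}$, define

$$[G](p)=\frac{\sum_Nq_N(p)G_N}{\prod_jp_j},\qquad|G|_w=\sup_pw(p)\,|[G](p)|.$$

Suprema and integrals in $p$ run over the whole simplex. The function $[G]$ is a homogeneous polynomial of degree $n-J$, and $|[G]|\le n^J\max_N|G_N|$ on the simplex. Let

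$$X_j=(\mathbf e_j-p)'\nabla,\qquad\beta_j(p)=p_j\big(1-n^{-1}X_j\log w\big).$$

Direct differentiation gives $|\nabla\log w|\le(n-J)|p-p^0|/2$. Hence $|X_j\log w|\le n-J$, and $|\beta_j(p)-p_j^0|\le2|p-p^0|$.

**Lemma A.1** *For all $G$ and $j$, one has $|G/N_j|_w\le|G|_w$, $|N_jG|_w\le Cn^2|G|_w$ and*

$$n\int\beta_j\,w\,[G/N_j]\,dp=\int w\,[G]\,dp. \tag{A.2}$$

**Proof:** Termwise integration gives $[G/N_j](p)=\int_0^1[G](p-tp_j\mathbf e_j)\,dt$. With $z=tp_j$, the argument equals $(1-z)\tilde p$ for a point $\tilde p$ of the simplex with $|p-\tilde p|\le\sqrt2z$. The first bound follows from homogeneity and

$$(1-z)^{n-J}\,w(p)/w(\tilde p)\le\big((1-z)e^z\big)^{n-J}\le1.$$

Let $H=w[G]$, a polynomial of degree at most $3n$. The identity $[N_jG]=\partial_j(p_j[G])$ and Euler's relation give

$$w[N_jG]=p_jX_jH+(1-Jp_j)H+n\beta_jH. \tag{A.3}$$

Markov's inequality on the chord through $p$ and $\mathbf e_j$ gives $|X_jH|\le Cn^2\sup|H|$, which proves the second bound.

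The first two terms on the right of (A.3) are the divergence, within the simplex, of the field $Hp_j(\mathbf e_j-p)$. This field is tangent to every face, so the two terms integrate to zero. Replacing $G$ by $G/N_j$ yields (A.2). ∎

Since $X_j-X_i=\partial_j-\partial_i$, the same use of Markov's inequality shows that $H$ has Lipschitz constant $Cn^2\sup|H|$ on the simplex. Integrating near a maximum of $|H|$ gives

$$\sup|H|\le Cn^{2J}\int|H|\,dp. \tag{A.4}$$

### A.5.2. Paths Between Normal Laws

Hold the groups $j>r$ at fixed normal laws, and let $\mu\in\mathbb R^r$ now denote the remaining means. For $j\le r$ choose $0<s_j^-<s_j^+$, and put $\mathcal S=\prod_{j\le r}\{s_j^-,s_j^+\}$. A *shape* is a collection of centered error laws of one of two kinds.

- For $s\in\mathcal S$, the *normal shape* $s$ has normal errors with variances $s_j$. The normal shape $(s_j^-)_{j\le r}$ is marked by the superscript $0$.
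- For each ordered pair $s,s'\in\mathcal S$ that differ in exactly one coordinate $j$, there is a *path* of shapes indexed by $t\in\mathbb R$. Groups $k\ne j$ are as in $s$. Group $j$ has the centered version of the density

$$f_t(y)\propto\exp\Big(ty-\frac{y^2}{2s_j}1\{y<0\}-\frac{y^2}{2s_j'}1\{y\ge0\}\Big).$$

The function $-\log f_t$ is continuously differentiable, with second derivative between $1/s_j^+$ and $1/s_j^-$ off the origin. Its location information is thus at most $1/s_j^-$, and the Cramér–Rao inequality shows that its variance is at least $s_j^-$. By the Brascamp–Lieb inequality, its variance is at most $s_j^+$ and its third central absolute moment is at most $\sqrt{8/\pi}\,(s_j^+)^{3/2}$. So all shapes satisfy (2.2) whenever the normal shapes do.

For $T\geq1$, the density $f_{-T}$ is proportional on $y<0$ to the normal density with mean $-Ts_j$ and variance $s_j$. On $y>0$, both have mass and first moment $O(e^{-s_jT^2/2})$. After centering, their Hellinger distance is therefore at most $Ce^{-\kappa T^2}$. The same holds for $f_T$ and the variance $s_j'$.

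For two laws with densities $f$ and $\tilde f$,

$$|E_fg-E_{\tilde f}g|\le\big\|f^{1/2}-\tilde f^{1/2}\big\|_2\,\big(\|g\|_{L^2(f)}+\|g\|_{L^2(\tilde f)}\big).$$

Consequently, if $e_N\le Q$ for all shapes and means, then along each path

$$|\gamma_N^{-T}(\mu)-\gamma_N^s(\mu)|+|\gamma_N^T(\mu)-\gamma_N^{s'}(\mu)|\le C\sqrt{nQ}\,e^{-\kappa T^2}. \tag{A.5}$$

These families are continuously differentiable in quadratic mean in $(t,\mu)$. With $e_N$ bounded, $\gamma_N$ may therefore be differentiated under the expectation. Let $v_k$ be the variance in group $k$. Because the mean of $f_t$ has derivative $v_j$, the score of one observation in group $j$ in the direction $\partial_t+v_j\partial_j$ is $Y_i-\mu_j$. In a normal group, the score in the direction $v_k\partial_k$ is $Y_i-\mu_k$. Hence

$$-d_N^t=\frac{c_j}{N_j}\partial_t\gamma_N^t+\sum_{k\le r}\frac{c_kv_k}{N_k}\partial_k\gamma_N^t,\qquad-d_N^s=\sum_{k\le r}\frac{c_ks_k}{N_k}\partial_k\gamma_N^s. \tag{A.6}$$

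### A.5.3. The Main Estimate

Fix $\alpha_1,\dots,\alpha_r>0$. For each $p$, give $s_j^+$ the weight $(\alpha_j\beta_j(p)-s_j^-)/(s_j^+-s_j^-)$, and give $s_j^-$ one minus this weight. Let $\pi_s(p)$ be the product of these weights over $j\le r$. The $\pi_s$ may be negative. They are bounded uniformly in $n$ and $p$, and

$$\sum_s\pi_s(p)\,s_j=\alpha_j\beta_j(p). \tag{A.7}$$

Define $\ell_s(G)=\int\pi_s\,w\,[G]\,dp$, so that $|\ell_s(G)|\le C|G|_w$.

**Lemma A.2** *Let $Q\ge n$ and $\zeta\ge0$. Suppose that for every shape, every $\mu$ and every $s\in\mathcal S$,*

$$\max_Ne_N\le Q,\qquad|d|_w+|e|_w\le Q\big(\ell_s(d)+\zeta\big). \tag{A.8}$$

*Then for all $T\ge1$, all $L\ge CQ^CT$ and all $\mu$,*

$$\int_{|z|\le1}[e^0(\mu+z)](p^0)\,dz\le CQ^CT^{r-1}\Big(\frac1L+L\big(e^{-\kappa T^2}+T\zeta\big)\Big).$$

*The constants depend only on $c$, $J$, $\alpha$ and $s^\pm$.*

**Proof:** Let $u=(c_k\alpha_k)_{k\le r}$ and $\varphi_0(y)=\sin^2y/(\pi y^2)$. In orthonormal coordinates whose first axis is parallel to $u$, define the probability density

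$$\varphi(z)=\frac1L\varphi_0\Big(\frac{z_1}L\Big)\prod_{i=2}^r\frac1{L_0}\varphi_0\Big(\frac{z_i}{L_0}\Big),\qquad L\ge L_0\ge1.$$

Its Fourier support lies in a ball of radius $C/L_0$. It satisfies $\int(u'\nabla\varphi)^2/\varphi\le CL^{-2}$, and $\varphi\ge\kappa/(LL_0^{r-1})$ on the unit ball.

A bar denotes convolution with $\varphi$ in $\mu$. Relations (A.5), (A.6) and (A.8) hold for the barred quantities as well, the last by convexity of the norm. Write $\|G\|=\sup_\mu|G(\mu)|_w$, restrict all paths to $|t|\le T$, and define the finite numbers

$$\mathsf S=\sup_{\text{shapes}}\|\bar\gamma-\bar\gamma^0\|,\qquad\mathsf G=\sup_{\text{shapes}}\max_k\|\partial_k\bar\gamma\|,\qquad\mathsf D=\max_{s\in\mathcal S}\big(\|\bar d^s\|+\|\bar e^s\|\big).$$

Bernstein's inequality, applied for each fixed $p$, gives for every shape

$$\|\partial_k(\bar\gamma-\bar\gamma^0)\|\le C\mathsf S/L_0. \tag{A.9}$$

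Put $\epsilon=e^{-\kappa T^2}+T\zeta$. The symbol $\lesssim$ hides a factor $CQ^C$. By Lemma A.1, multiplication or division by $N_j$ costs only such a factor.

*Step 1: dependence on the shape.* Integrate the first identity in (A.6) over the path for $(s,s')$ and over the path for $(s',s)$, and add the results. By (A.5), the terms in $\partial_t$ cancel up to an error $\lesssim\epsilon$. The sum of the two integrals of $\bar d^t$ therefore has norm $\lesssim T\mathsf G+\epsilon$.

Now integrate (A.8) over both paths with the same functional $\ell_s$. Linearity of $\ell_s$ gives, for each path and each $\mu$,

$$\int_{-T}^T|\bar d^t(\mu)|_w\,dt\lesssim T\mathsf G+\epsilon.$$

Solving (A.6) for $\partial_t\bar\gamma^t$ yields the same bound for $\int_{-T}^T|\partial_t\bar\gamma^t(\mu)|_w\,dt$. Up to the endpoint errors (A.5), every shape is joined to the shape $0$ by at most $r+1$ paths. Hence

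$$\mathsf S\lesssim T\mathsf G+\epsilon. \tag{A.10}$$

*Step 2: the gradient.* Let $s$ differ from the shape $0$ only in coordinate $k$. By (A.6),

$$\bar d_N^0-\bar d_N^s=\frac{c_k(s_k^+-s_k^-)}{N_k}\partial_k\bar\gamma_N^0+\sum_i\frac{c_is_i}{N_i}\partial_i(\bar\gamma_N^s-\bar\gamma_N^0).$$

Multiply by $N_k$ to bound $\partial_k\bar\gamma^0$, and use (A.9) both here and for the other shapes. This gives

$$\mathsf G\lesssim\mathsf D+\mathsf S/L_0. \tag{A.11}$$

*Step 3: reduction to one direction.* Insert (A.6) into $\sum_s\ell_s(\bar d^s)$ and use (A.9) to replace $\bar\gamma^s$ by $\bar\gamma^0$. Then (A.7) and (A.2) give, at every $\mu$,

$$\sum_s\ell_s(\bar d^s)=-\frac1n\int w\,[u'\nabla\bar\gamma^0]\,dp+O(\mathsf S/L_0).$$

Since $\gamma_N^2\le e_N$, the Cauchy–Schwarz inequality gives $|u'\nabla\bar\gamma_N^0|\le CL^{-1}(\bar e_N^0)^{1/2}$. A second application gives $w[(\bar e^0)^{1/2}]\le(n^J\mathsf D)^{1/2}$. Summing (A.8) over the normal shapes, with $\ell_s$ used at the shape $s$, now yields

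$$\mathsf D\lesssim\sqrt{\mathsf D}/L+\mathsf S/L_0+\epsilon. \tag{A.12}$$

*Step 4: conclusion.* Let $A=CQ^C\ge1$ be a common factor for (A.10)–(A.12). It does not depend on $T$, $L_0$ or $L$. Choose $L_0=4A^3T$. Then (A.10) and (A.11) give $\mathsf S/L_0\le(\mathsf D+\epsilon)/(3A)$, and (A.12) gives $\mathsf D\lesssim L^{-2}+\epsilon$.

Finally, $w(p^0)=1$, so $[\bar e^0(\mu)](p^0)\le\mathsf D$. The lower bound for $\varphi$ on the unit ball proves the lemma. ∎

## A.6. Proof of Theorem 4.1

Let $\tilde\theta$ weakly dominate OLS. Let $p^0$ be uniform and hold the groups $j>r$ at standard normal laws. By (2.4), each $e_N$ is bounded on $\mathcal F_K$. It suffices to find one normal law under which all $e_N$ vanish. Then $g=0$ almost everywhere on $\{N\in\mathcal N\}$, and the two risks coincide on $\mathcal F_K$.

**(a)** Take normal errors with unit variances. By (2.3) and the second identity in (A.6),

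$$\sum_Nq_N(p^0)\Big(e_N+2\sum_{k\le r}\frac{c_k}{N_k}\partial_k\gamma_N\Big)\le0.$$

Multiply by $\chi^2$ for a compactly supported Lipschitz function $\chi$ on $\mathbb R^r$, and integrate by parts. The Cauchy–Schwarz inequality and $\gamma_N^2\le e_N$ give

$$\sum_Nq_N(p^0)\int\chi^2e_N\le16|c|^2\int|\nabla\chi|^2.$$

Take $\chi(\mu)=\min\{1,(1-\log|\mu|/\log L)_+\}$. For $r\le2$, the right side tends to zero as $L\to\infty$. Hence all $e_N$ vanish for almost every $\mu$ in the unit ball.

**(b)** Take $w\equiv1$, $\alpha_j=1$, $s_j^-=1/K$ and $s_j^+=1$. All shapes satisfy (2.2). On $\mathcal P=\{p:\min_jp_j\ge1/K\}$, weak dominance gives $0\le[e]\le2[d]$, and also $\pi_s\ge0$ there. So $H=\pi_s[d]$ is a polynomial of degree at most $n$ that is nonnegative on $\mathcal P$.

By Markov's inequality, a polynomial $f$ of degree at most $2n$ satisfies $\sup_{[0,1]}|f|\le16n^2\int_0^1|f|$. Write $p=t\mathbf e_j+(1-t)y$, with $y$ in the face opposite to $\mathbf e_j$. The Jacobian is proportional to $(1-t)^{J-2}$. Applying the inequality in $t$ to $(1-t)^{J-2}H$ and integrating over $y$ gives

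$$\int_{p_j<1/K}|H|\,dp\le\frac{16n^2}K\int|H|\,dp.$$

Since $K\ge64Jn^2$, the complement of $\mathcal P$ carries at most a quarter of $\int|H|$. Therefore

$$\ell_s(d)\ge\frac12\int|\pi_s[d]|\,dp.$$

The right side is a norm of the finite-dimensional vector $d$. Moreover, $0\le e_N\le2\max_{N'}|d_{N'}|/q_N(p^0)$. Thus (A.8) holds with $\zeta=0$ and some finite $Q$.

By (a), one may assume $r\ge3$. Apply Lemma A.2 with $L=T^r$ and let $T\to\infty$. It follows that all $e_N^0$ vanish for almost every $\mu$. ∎

## A.7. Proof of Theorem 5.1

The lower bound is Theorem 3.1. For the upper bound, let $\tilde\theta$ weakly dominate OLS, and let $p^0$ and $\sigma_j^2$ belong to $F^0$. Hold the groups $j>r$ at their laws under $F^0$, and use the weight (A.1).

Put $s_j^-=\sigma_j^2$, and choose $s_j^+>s_j^-$ so that the normal shapes still satisfy (2.2). Set $\alpha_j=(s_j^-+s_j^+)/(2p_j^0)$. There is a $\delta>0$, independent of $n$, such that on $\mathcal U=\{p:|p-p^0|\le\delta\}$

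$$\min_jp_j\ge1/K+\delta\qquad\text{and}\qquad\min_s\pi_s\ge4^{-r}.$$

*Truncation.* Call $N$ typical if $\min_jN_j\ge n/K$, and set $g$ to zero for all other $N$. Until the last step, $d$ and $e$ refer to this truncated correction.

For typical $N$, the vector $p=N/n$ satisfies (2.2). Under this $p$ the design $N$ is a mode, so $q_N(N/n)\ge(n+1)^{-J}$. By (2.4), $e_N\le4\bar v(n+1)^J$ for all $N$, all shapes and all means.

For $p\in\mathcal U$, Hoeffding's inequality bounds the probability of an atypical design by $Je^{-2\delta^2n}$. Each term removed from (2.3) is at least $-\bar vq_N(p)$. Hence $[e]\le2[d]+Ce^{-2\delta^2n}$ on $\mathcal U$. Off $\mathcal U$, the weight $w$ is exponentially small, while $[e]$ and $|[d]|$ are bounded by a power of $n$.

*Verification of (A.8).* Let $H=w[d]$. For large $n$ and a suitable $\zeta_0=e^{-\kappa n}$, the preceding bounds show that

$$0\le w[e]\le2H+\zeta_0\ \text{ on the simplex},\qquad|H|\le\zeta_0\ \text{ off }\mathcal U.$$

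It follows that $\pi_sH\ge4^{-r}|H|-C\zeta_0$ everywhere. Integrating and using (A.4) gives (A.8) with $Q=n^C$ and $\zeta=C\zeta_0$.

*The bound at $F^0$.* Apply Lemma A.2 with $T=n$ and $L=\zeta_0^{-1/2}$. After decreasing $\kappa$,

$$\int_{|z|\le1}[e^0(\mu+z)](p^0)\,dz\le e^{-\kappa n}$$

for all large $n$, uniformly in the means.

Given $N$, the average of the normal likelihoods at $\mu+z$ and $\mu-z$ is at least $\exp(-\sum_jN_jz_j^2/(2\sigma_j^2))$ times the likelihood at $\mu$. For $|z|\le n^{-1/2}$ this factor is at least $e^{-K/2}$. Therefore

$$e_N^0(\mu)\le Cn^{r/2}\int_{|z|\le1}e_N^0(\mu+z)\,dz,$$

and $a_n=\sum_{N\text{ typical}}q_N(p^0)e_N^0(\mu)$ is exponentially small.

*Removal of the truncation.* For the original correction, $d_N^2\le\bar ve_N$ and (2.4) give, at $F^0$,

$$2\sum_Nq_N(p^0)\,d_N\le2\sqrt{\bar va_n}+4\bar v\sqrt J\,e^{-\delta^2n}.$$

By (2.3), the left side bounds the risk gain. By weak dominance, it also bounds $\sum_Nq_N(p^0)e_N$. Both claims follow. ∎

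## A.8. Proof of Proposition 5.1

Let $N'$ range over the size vectors with total $n-1$ and no zero entry, and let $q'_{N'}(p)$ be their multinomial probabilities. Then $\sum_{N'}q'_{N'}(p)\ge K^{-J}$ and

$$(N_k'+1)\,q_{N'+\mathbf e_k}(p)=np_k\,q'_{N'}(p).$$

For each $N'$, define the $3\times3$ matrix $V$ by $V_{jk}=c_j/(N_j'+1\{j=k\})$. Its determinant is

$$\det V=\Big(\sum_{k\le3}(N_k'+1)-1\Big)\prod_{j\le3}\frac{c_j}{N_j'(N_j'+1)}.$$

Hence $\|V\|\le C$ and $\|V^{-1}\|\le Cn^6$. Take $h$ from Lemma 3.2 with $M=K^2$, and put

$$G_N=\sum_{k\le3:\ N_k\ge2}N_k\,H_k^{N-\mathbf e_k},$$

with functions $H_k^{N'}$ specified below. The left side of (3.2) becomes

$$n\sum_{N'}q'_{N'}(p)\sum_{j,k\le3}p_k\sigma_j^2V_{jk}\,\partial_jH_k^{N'}.$$

If $p$ is known, take $H_k^{N'}=p_k^{-1}(V^{-1}h)_k$. The inner sum equals $\sum_j\sigma_j^2\partial_jh_j\le-\langle x\rangle^{-2}$.

If the three variances equal $\sigma^2$, take $H_k^{N'}(x)=h_k(V^{-1}x)$. The inner sum equals $\sum_kp_k\sigma^2(\partial_kh_k)(V^{-1}x)\le-\langle V^{-1}x\rangle^{-2}$.

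In both cases Lemma 3.1 applies with $b=n^{-C}$ and $B=n^C$. ∎
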